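# The Asymptotic Capacity of Private Function Computation with Linear Basic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A user has access to $N$ servers, each of which can multiply a vector by any of $K$ large random invertible matrices, called the basic functions. The user wants to apply a secret combination of the basic functions to many inputs, and no $T<N$ colluding servers should learn which combination it is. Tahmasebi and Maddah-Ali introduced this problem and bounded its capacity when each basic function is used at most once.

We allow arbitrary sums and compositions, with repetitions. We show that, without privacy, the number of queries per input is a sum of Hankel ranks, and we use these ranks to normalize the capacity. Our main result is a dichotomy for long computations. Suppose that the secret function is a composition of $\ell$ layers from an arbitrary fixed finite library. If the members of the library commute, the capacity is $1$. Otherwise, it tends to $1-T/N$ as $\ell\to\infty$.

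We also determine, up to an additive constant, the number of queries per input needed to iterate one secret composition from any fixed finite list $\ell$ times. If the list consists of orderings of the same basic functions, $m$ of them distinct up to rotation, the capacity tends to $\max\{1-T/N,\ 1/(1+(m-1)T/N)\}$. The converses hold for all adaptive, randomized and nonlinear schemes, over every finite field.

## 1 Introduction

When a computation is delegated step by step, the requests can reveal the algorithm being run. This happens even if every single step is a public operation, because the servers can observe how the output of one step is related to the input of another.

The basic model for hiding a request is *private information retrieval* (PIR) [3]. With $m$ files and $N$ servers, any $T$ of which may collude, its capacity is $(1+\tau+\dots+\tau^{m-1})^{-1}$, where $\tau=T/N$ [4, 5]. *Private function retrieval* [6, 7] hides a linear combination of files. *Secure matrix multiplication* hides the data, and has capacity $1-\tau$ when one factor is public [8]. In these problems the user does not have to feed answers back into later queries.

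Tahmasebi and Maddah-Ali [1] proposed *private function computation*, in which this feedback is essential. The servers evaluate public basic functions, and the secret is the way in which the user combines them. They studied linear basic functions that are composed once each in a secret order. For $T=1$ they proved
$$\frac{1-1/N}{1-1/\max(K,N)}\le C\le 1 .$$
Their later paper [2] allows collusion and sums of compositions, still with each basic function used at most once. In both papers the upper bound is $1$, which holds without any privacy requirement. Repeated basic functions, compositions of linear combinations, and collusion are all listed in [1] as open directions.

In this paper we allow all of these features together. A combination of linear basic functions is a polynomial in noncommuting variables, and the user's function belongs to a public finite class of such polynomials. We prove three results.

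- For every class, the capacity lies between $1-\tau$ and $1$, once it is normalized by Hankel ranks. It equals $1-\tau$ if the inputs must also be hidden.
- For compositions of $\ell$ layers from a fixed finite library, the capacity is $1$ if the library commutes, and tends to $1-\tau$ otherwise. In the second case, hiding the algorithm asymptotically costs as much as hiding both the algorithm and the data.
- For $\ell$ iterations of one secret composition from a fixed list, the cost per iteration tends to the value of an explicit linear program. Decoy computations can be cheaper than masking here, and the program says exactly when.

The main difficulty is the converse. Privacy does not force the queries to look independent. The servers may see long chains of related vectors, provided that they see the same kinds of chains for every request. We attach to each coalition a *closure*, which contains its queries and the intermediate vectors needed to explain them. We show that the closure lies in the span of the queries that the user actually made. Algebraic identities then separate the parts of the closure that belong to different candidate functions, so that each part has to be paid for.

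Several ingredients come from earlier work. The relation between Hankel ranks and minimal linear realizations is classical [9, 10, 11]. Our scheme uses the pipelining of [1], ramp secret sharing [12], and the cancellation of undesired terms in PIR [4, 5, 13]. The closure adapts Hrushovski's predimension method [14]. The algebraic step uses theorems of Bergman [15], Volčič [16] and Rowen [17].

Section 2 gives the model, Section 3 the results, and Section 4 examples. The scheme is described in Section 5 and analyzed in Section 6. Section 7 proves the converses, and Section 8 concludes.

*Notation.* We write $[a:b]=\{a,\dots,b\}$ and $x^+=\max(x,0)$. The field $\mathbb F$ is finite, of size $q$, with algebraic closure $\overline{\mathbb F}$. The algebra of polynomials in noncommuting variables is $R=\mathbb F\langle x_1,\dots,x_K\rangle$. A nonempty word in these variables is called a *composition*. The coefficient of a word $w$ in $h\in R$ is $h_w$, and the constant term is $h(0)$.

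## 2 Problem Statement

Fix $1\le T<N$ and let $\tau=T/N$. The matrices $F=(F_1,\dots,F_K)$ are independent and uniform among the invertible matrices in $\mathbb F^{L\times L}$. All servers know $F$, and the user does not. The user holds inputs $W_1,\dots,W_M$, which are independent, uniform in $\mathbb F^L$, and independent of $F$.

A *class* is a finite set $\mathcal H\subset R$ with at least one nonconstant member. The user has a request $h\in\mathcal H$ and wants $h(F)W_1,\dots,h(F)W_M$.

A scheme makes $D$ queries. A query sends an index $k$ and a vector $v$ to one server, which returns $F_kv$. Each query, and the final output, may be any function of $h$, the inputs, the earlier answers and private randomness.

**Definition 1.** A *coalition* is a set $S$ of $T$ servers. Its *view* $\omega_S$ consists of $F$ and, for each server in $S$, the ordered list of queries received by that server.

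**Definition 2.** A pair $(M,D)$ is *achievable* if, for all large $L$, there are schemes with the following properties.

- [Correctness] For each $h\in\mathcal H$, the probability of a wrong output tends to zero as $L\to\infty$.
- [Privacy] For each coalition $S$, the distribution of $\omega_S$ is the same for all $h\in\mathcal H$.

The *cost* $\Delta(\mathcal H)$ is the infimum of $D/M$ over achievable pairs.

Independent repetitions preserve both properties, so the infimum is also approached as $M\to\infty$. To turn the cost into a capacity, we need to measure the size of a function.

**Definition 3.** For a word $w$, let $\partial_wh=\sum_v h_{wv}\,v$, and write $\partial_k=\partial_{x_k}$. Define
$$P_k(h)=\operatorname{span}\{\partial_{wx_k}h : w\text{ a word}\},\qquad r_k(h)=\dim P_k(h).$$
Thus $r_k(h)$ is the rank of the Hankel matrix $(h_{wx_kv})_{w,v}$. The vector $(r_1(h),\dots,r_K(h))$ is the *profile* of $h$.

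For a composition, $r_k(h)$ is the number of occurrences of $x_k$.

**Definition 4.** The *capacity* of $\mathcal H$ is
$$C(\mathcal H)=\frac{r(\mathcal H)}{\Delta(\mathcal H)},\qquad\text{where}\quad r(\mathcal H)=\sum_{k=1}^K\max_{h\in\mathcal H}r_k(h).$$

**Remark 1.** If $\mathcal H$ consists of the $K!$ orderings of the basic functions, then $r(\mathcal H)=K$, and $T=1$ gives the problem of [1]. In general the maximum is taken separately for each $k$, because servers see the indices of their queries. When profiles differ, $r(\mathcal H)$ can exceed the non-private cost of every single member.

## 3 Main Results

The first theorem applies to every class and justifies the normalization.

**Theorem 1.** *For every class $\mathcal H$,*
$$r(\mathcal H)\le\Delta(\mathcal H)\le\frac{r(\mathcal H)}{1-\tau}.$$
*The lower bound is attained when $\mathcal H$ has one member. If the inputs are also required to be independent of every $\omega_S$, the optimal cost equals the upper bound.*

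A *library* is a finite nonempty set $\mathcal G$ of nonconstant polynomials. Let $\mathcal G^\ell=\{g_\ell\cdots g_1: g_1,\dots,g_\ell\in\mathcal G\}$.

**Theorem 2.** *For every library $\mathcal G$ we have $r(\mathcal G^\ell)=\ell\,r(\mathcal G)$, and*
$$\lim_{\ell\to\infty}C(\mathcal G^\ell)=\begin{cases}1&\text{if all members of }\mathcal G\text{ commute in }R,\\[2pt] 1-T/N&\text{otherwise.}\end{cases}$$
*In the first case $C(\mathcal G^\ell)=1$ for every $\ell$. In the second case, if all members of $\mathcal G$ have the same profile, then $C(\mathcal G^\ell)=1-T/N+O(1/\ell)$.*

**Remark 2.** Let $K\ge2$. The library $\{x_1,\dots,x_K\}$ gives all compositions of length $\ell$ with repetitions. The library of nonzero linear forms gives all compositions of $\ell$ linear combinations. These are the two classes proposed in the conclusion of [1]. For both, $\Delta=(1+o(1))K\ell N/(N-T)$.

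**Remark 3.** Fix nonnegative integers $b_1,\dots,b_K$, at least two of them positive. Consider all functions with $r_k(h)\le\ell b_k$ for every $k$, so that only a budget for each basic function is public. This class contains $\mathcal G^\ell$, where $\mathcal G$ consists of the compositions with profile $(b_1,\dots,b_K)$. By Theorems 1 and 2, its capacity is $1-T/N+O(1/\ell)$.

Intermediate capacities appear when one secret function is iterated. Let $\mathcal G^{(\ell)}=\{g^\ell:g\in\mathcal G\}$. The answer depends on how many essentially different iterations there are.

**Definition 5.** Let $\mathcal D$ be the free algebra on the symbols $\partial_1,\dots,\partial_K$, acting on $R$. For nonconstant $g$, put $E_k(g)=\sum_{\ell\ge1}P_k(g^\ell)$ and $E(g)=\sum_kE_k(g)$. The *type* of $g$ is the ideal $\mathfrak p(g)\subset\mathcal D$ of operators that annihilate $E(g)$.

If $g$ is a composition, $E(g)$ is spanned by the suffixes of its powers. An operator $\sum c_w\partial_w$ annihilates these exactly when $c_w=0$ for every word $w$ that occurs consecutively in a power of $g$. Hence two compositions have the same type exactly when they are powers of cyclic rotations of one word.

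If $g=\sum\alpha_kx_k$, then $\partial_kg^j=\alpha_kg^{j-1}$. Hence two linear forms have the same type exactly when they are proportional.

Given numbers $r_{ik}\ge0$, for $i\in[1:m]$ and $k\in[1:K]$, and a vector $\phi\in[0,1]^m$, define
$$\Phi_k(\phi)=\max_i\Big(r_{ik}+\tau\sum_{j\ne i}\phi_jr_{jk}\Big)+\frac{\tau}{1-\tau}\max_i\,(1-\phi_i)r_{ik}.\tag{1}$$

**Theorem 3.** *Let $\mathcal G$ be a library in which any two members of the same type either commute or are both compositions. This includes every library of compositions and every library of linear forms. Suppose that $\mathcal G$ has $m$ types, and let $r_{ik}$ be the largest $r_k(g)$ among the members of type $i$. Then, as $\ell\to\infty$,*
$$\Delta(\mathcal G^{(\ell)})=\ell\min_{\phi\in[0,1]^m}\sum_{k=1}^K\Phi_k(\phi)+O(1).\tag{2}$$
*If, in addition, all members have the same profile, then*
$$\lim_{\ell\to\infty}C(\mathcal G^{(\ell)})=\max\Big\{1-\frac TN,\ \frac1{1+(m-1)T/N}\Big\}.\tag{3}$$

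To deduce (3) from (2), suppose that $r_{ik}\ge\rho$ for all $i$, and let $\bar\phi$ be the average of the $\phi_i$. Replacing the maxima in (1) by averages gives
$$\Phi_k(\phi)\ge\rho\Big(1+(m-1)\tau\bar\phi+\frac{\tau(1-\bar\phi)}{1-\tau}\Big)\ge\rho\min\Big\{\frac1{1-\tau},\,1+(m-1)\tau\Big\}.\tag{4}$$
When all $r_{ik}$ equal $\rho$, the two values are attained at $\phi=(0,\dots,0)$ and $\phi=(1,\dots,1)$.

**Remark 4.** The value in (3) equals the capacity of PIR with $m$ files when $m\le2$, and is strictly smaller when $m\ge3$. It reaches $1-T/N$ as soon as $m\ge1+N/(N-T)$.

For example, let $\mathcal G$ consist of the $K!$ orderings studied in [1], so that $m=(K-1)!$. The limit is $1$ for $K=2$ and $N/(N+T)$ for $K=3$. For $K\ge4$ and $T\le4N/5$, it is $1-T/N$.

## 4 Motivation and Examples

In this section $N=2$ and $T=1$.

**Example 1 (masking).** To obtain $F_kv$, the user sends a uniform vector $Z$ to one server and $v+Z$ to the other. If the sequence of indices is fixed in advance, neither server learns anything. The rate is $1/2$.

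**Example 2 (one type).** Suppose that the request is $(x_1x_2)^\ell$ or $(x_2x_1)^\ell$. We have $(x_2x_1)^\ell=x_2(x_1x_2)^{\ell-1}x_1$. The user can therefore run the same long iteration openly in both cases, and mask only a first and a last step. The rate tends to $1$.

**Example 3 (two types).** Suppose that the request is $(x_1x_2x_3)^\ell$ or $(x_1x_3x_2)^\ell$. The user runs the desired iteration on four inputs and the other iteration on two random vectors.

Consider one step with index $k$ from each iteration. Write $a_j$ for the current vectors of the first iteration and $b_j$ for those of the second. The servers multiply the following vectors by $F_k$.

| Request | Server 1 | Server 2 |
|---|---|---|
| first | $a_1,\ \ b_1,\ \ a_3+b_2$ | $a_2,\ \ b_2,\ \ a_4+b_1$ |
| second | $a_1,\ \ b_1,\ \ a_2+b_3$ | $a_2,\ \ b_2,\ \ a_1+b_4$ |

The user recovers all six products and can continue all six chains. Under either request, a server sees the same combinations of two independent chains of each kind. Pipelining aligns the steps with equal indices, and the rate is $4/6$.

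This is the two-file pattern of [4]. The three-file scheme of [4] does not carry over, because it retrieves sums of undesired symbols without separating them. Here the user needs each decoy separately in order to continue it. The converse shows that no other coding avoids this loss.

## 5 The Achievable Scheme

### 5.1 Preliminaries

A *program* is a list of gates. Gate $j$ has a label $k_j$, an input $p_j\in R$ and the output $x_{k_j}p_j$. The input $p_j$ must be a linear combination of $1$ and earlier outputs. The program *computes* every linear combination of $1$ and its outputs. Running it on a vector takes one multiplication per gate.

**Lemma 1.**

*(a) Every $h\in R$ is computed by a program with $r_k(h)$ gates of label $k$, for each $k$.*

*(b) For nonzero $f,g$, we have $P_k(fg)=P_k(f)g\oplus P_k(g)$. In particular, $r_k(fg)=r_k(f)+r_k(g)$.*

*(c) If $y$ is a polynomial of degree $e\ge1$ in a nonconstant $z\in R$, then $P_k(y)=\bigoplus_{j=0}^{e-1}P_k(z)z^j$. Hence $r_k(y)=e\,r_k(z)$, and $y$ and $z$ have the same type.*

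*Proof.* (a) Every $p$ satisfies $p=p(0)+\sum_kx_k\partial_kp$. If $p=h$ or $p\in P_j(h)$, then $\partial_kp\in P_k(h)$, and it has smaller degree than $p$. Choose a basis of each $P_k(h)$ adapted to the filtration by degree. Use its elements as gate inputs with label $k$, and order all gates by degree.

(b) We have
$$\partial_w(fg)=(\partial_wf)g+\sum_{w=w'w'',\ w''\text{ nonempty}}f_{w'}\,\partial_{w''}g .\tag{5}$$
This gives the inclusion from left to right. The sum in (b) is direct by degrees.

Let $u$ be a longest word with $f_u\ne0$, and let $v$ end in $x_k$. By (5), $\partial_{uv}(fg)$ equals $f_u\partial_vg$ plus terms $\partial_{v'}g$, with coefficients, where $v'$ is longer than $v$ and ends in $x_k$. Downward induction on the length of $v$ gives $P_k(g)\subseteq P_k(fg)$. Then (5) gives $P_k(f)g\subseteq P_k(fg)$.

(c) By (b) and linearity, $P_k(y)$ lies in the stated direct sum. Over $\overline{\mathbb F}$, the polynomial $y$ is a scalar times $e$ factors $z-\lambda$. Ranks do not change under field extension, so (b) shows that the dimensions agree. ∎

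Part (b) gives $r(\mathcal G^\ell)=\ell\,r(\mathcal G)$ and $r(\mathcal G^{(\ell)})=\ell\,r(\mathcal G)$. The upper bounds that use masks or decoys follow from one statement.

**Proposition 1.** *Fix $m$ programs, where program $i$ has $r_{ik}$ gates of label $k$, and fix a rational $\phi\in[0,1]^m$. For a secret $\theta\in[1:m]$, the user can run program $\theta$ on all inputs, privately and with zero error, at a cost per input arbitrarily close to $\sum_k\Phi_k(\phi)$. If $\phi=0$, the vectors received by a coalition are uniform and independent of $F$ and the inputs, whatever the distribution of the inputs.*

We may code over any finite extension $\mathbb K$ of $\mathbb F$. If it has degree $e$, then $e$ inputs form one uniform vector in $\mathbb K^L$, and multiplying such a vector by $F_k$ takes $e$ queries. The cost per input is unchanged. We take $\mathbb K$ large and fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb K$.

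A *masked multiplication* of $v_1,\dots,v_{N-T}$ by $F_k$ draws fresh uniform vectors $Z_1,\dots,Z_T$ and sends server $n$ the vector
$$\sum_{j=1}^T\alpha_n^{j-1}Z_j+\sum_{j=1}^{N-T}\alpha_n^{T+j-1}v_j .$$
The $N$ answers determine every $F_kv_j$. Any $T$ of the queries are uniform and independent of the $v_j$ and of everything generated earlier. Both facts follow from the invertibility of Vandermonde matrices.

### 5.2 Function Assignment

The inputs are divided into $M'$ batches of size $b$. Put
$$\Pi_{ik}=b\Big(r_{ik}+\tau\sum_{j\ne i}\phi_jr_{jk}\Big),\qquad H_{ik}=b(1-\phi_i)r_{ik},$$
$$H_k=\max_iH_{ik},\qquad t_k=\frac{\max_i\Pi_{ik}-H_k}{N}\ge0,\qquad a_i=\frac{\phi_ib}{N}.$$
Choose $b$ so that all $a_i$, $t_k$ and $H_k/(N-T)$ are integers.

If the longest program has $\Lambda$ gates, the scheme has $M'+\Lambda-1$ blocks. In each block, for each $k$, every server receives $t_k$ *open* queries and $H_k/(N-T)$ *masked* queries with index $k$. Their order is fixed and does not depend on $\theta$.

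### 5.3 Vector Assignment

For each batch, program $i$ and server $n$, the user forms a tuple $s_{i,n}$ of $a_i$ vectors, called *seeds*.

- For $i=\theta$, the tuples $s_{\theta,1},\dots,s_{\theta,N}$ consist of $Na_\theta$ different inputs of the batch.
- For $i\ne\theta$, the user draws $T$ independent uniform $a_i$-tuples $Z_{i,1},\dots,Z_{i,T}$ and sets $s_{i,n}=\sum_j\alpha_n^{j-1}Z_{i,j}$.

The user runs program $\theta$ on the $b$ inputs of the batch. It also runs each program $i\ne\theta$ on its $Ta_i$ random vectors. In block $t$, gate $j$ of every program processes batch $t-j+1$. A batch outside $[1:M']$ is treated as consisting of zero vectors.

In each block there are thus $\Pi_{\theta k}$ *pending* vectors to be multiplied by $F_k$. Let $\xi_{n,k}$ list, in a fixed order, the vectors $p(F)s_{i,n}$. Here $i$ ranges over all programs, $p$ over the inputs of their gates with label $k$, and $s_{i,n}$ comes from the batch that the gate is processing. Each entry is a linear combination of pending vectors.

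The open queries to server $n$ are the $t_k$ entries of $\Gamma_{n,k}\xi_{n,k}$. The scalar matrices $\Gamma_{n,k}$ are chosen below and do not depend on $\theta$. The products that are still missing are obtained by masked multiplication.

## 6 Achievability Proofs

### 6.1 Proof of Feasibility and Correctness

Fix $k$ and $\theta$, and regard the entries of the lists $\xi_{n,k}$ as linear forms in the pending vectors. The lists of any $\beta$ servers have joint rank
$$\beta a_\theta r_{\theta k}+\min(\beta,T)\sum_{i\ne\theta}a_ir_{ik}\ \ge\ \frac\beta N\,d,\qquad\text{where } d=\Pi_{\theta k}-H_{\theta k}.$$

Rado's theorem, in its defect form [18, Section 11.2], says the following. If one vector is chosen from each of several nonempty sets, the largest possible rank is the minimum, over subfamilies, of the rank of their union plus the number of sets omitted.

Repeat each list $t_k$ times. It follows that we can choose $t_k$ forms per server with joint rank at least
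$$\min_{\beta}\big(\beta d/N+(N-\beta)t_k\big)=\min(d,Nt_k).$$
For each $\theta$, this rank is guaranteed by the nonvanishing of a nonzero polynomial in the entries of the $\Gamma_{n,k}$. Over a large enough $\mathbb K$, one choice works for all $\theta$.

The number of further products needed is therefore at most
$$\Pi_{\theta k}-\min(d,Nt_k)=\max(H_{\theta k},\ \Pi_{\theta k}-Nt_k)\le H_k .$$
They fit in the masked queries, with unused positions filled by zeros. Hence all pending products are known at the end of a block. Each gate input depends only on gates processed in earlier blocks, so feasibility and correctness follow by induction.

### 6.2 Proof of Privacy

Fix a coalition $S$. For every $\theta$, the seeds $s_{i,n}$ with $n\in S$, over all programs and batches, are independent, uniform and independent of $F$. The open queries to $S$ are a fixed function of these seeds and $F$.

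The masked queries to $S$ are jointly uniform, even given $F$, all inputs and all seeds. Thus the distribution of $\omega_S$ does not depend on $\theta$. If $\phi=0$, there are no open queries.

### 6.3 The Number of Queries

In one block, the number of queries with index $k$ is
$$Nt_k+\frac{H_k}{1-\tau}=b\,\Phi_k(\phi).$$
Letting $M'\to\infty$ proves Proposition 1. ∎

*Upper bounds in Theorem 1.* Apply Proposition 1 with $\phi=0$ to the programs of Lemma 1(a). The cost is $r(\mathcal H)/(1-\tau)$, and the inputs are hidden. If $\mathcal H$ has one member, run its program directly.

*The commutative case of Theorem 2.* Bergman's theorem [15] states that the centralizer of a nonconstant element of $R$ is $\mathbb F[z]$ for some $z\in R$. So $\mathcal G\subset\mathbb F[z]$. Let $e$ be the largest degree of a member as a polynomial in $z$.

The user computes $z(F)^jW_\nu$ for all $j\le\ell e$ and all inputs, using one server. These queries do not depend on the request, and the outputs are linear combinations of the results. By Lemma 1, the cost is $\ell e\sum_kr_k(z)=r(\mathcal G^\ell)$.

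*Upper bound in Theorem 3.* If a member of type $i$ is not a composition, it commutes with all members of that type. They then lie in one algebra $\mathbb F[z_i]$. Otherwise, the members of type $i$ are powers of rotations of a word $z_i$.

In both cases, let $e_i$ be the largest degree or exponent that occurs. Then $r_{ik}=e_ir_k(z_i)$, and one member attains these values for all $k$. Let program $i$ consist of $\ell e_i$ consecutive copies of the program for $z_i$.

If $g\in\mathbb F[z_i]$, this program computes $g^\ell$. If $z_i=uv$ and $g=(vu)^e$ for words $u,v$, then $g^\ell=v\,z_i^{e\ell-1}u$. In every case, the user proceeds in three stages, taking $u$ and $v$ empty when they are not needed.

1. Apply $u(F)$, using Proposition 1 with $\phi=0$ for the finite list of possible words $u$.
2. Run program $i$, using Proposition 1 with the chosen $\phi$.
3. Apply $v(F)$, as in the first stage.

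The first and last stages cost $O(1)$ per input and show a coalition only independent uniform vectors. Since $u(F)$ is invertible, the inputs of the middle stage are uniform and independent of $F$. So the whole scheme is private. Taking the infimum over rational $\phi$ gives the upper bound in (2).

## 7 Converse Proofs

Fix an achievable pair $(M,D)$ and its schemes. In an execution, let $D_k$ be the number of queries with index $k$, and let $V_k$ be the span of their vectors. Define $D_k^S$ and $V_k^S$ in the same way from the queries to $S$. Every server belongs to a coalition, so privacy implies that $\mathbb E D_k$ does not depend on the request.

### 7.1 Preliminaries

A *system* is a tuple $A=(A_1,\dots,A_K)$ of subspaces of $\mathbb F^L$. Sums, intersections and inclusions of systems are componentwise. Define
$$|A|=\sum_k\dim A_k,\qquad\langle A\rangle=\sum_k(A_k+F_kA_k),\qquad\delta(A)=\dim\langle A\rangle-|A| .$$
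Informally, $\delta(A)$ counts the starting vectors needed to generate $A$. We have $\langle A+B\rangle=\langle A\rangle+\langle B\rangle$ and $\langle A\cap B\rangle\subseteq\langle A\rangle\cap\langle B\rangle$, so
$$\delta(A+B)+\delta(A\cap B)\le\delta(A)+\delta(B).\tag{6}$$

For $f\in R^M$, write $\operatorname{ev}(f)=\sum_\nu f_\nu(F)W_\nu$. Operators in $\mathcal D$ act on $R^M$ coordinatewise.

**Lemma 2.** *For each request $h$, the following hold with probability tending to one as $L\to\infty$.*

*(a) The sum $\sum_kF_kV_k$ is direct.*

*(b) The map $\operatorname{ev}$ is injective on tuples of degree at most $\deg h$.*

*(c) $\operatorname{ev}(P_k(h)^M)\subseteq V_k$ for all $k$.*

*(d) Every system $A\supseteq V$ with $|A|\le2D$ satisfies $\delta(A)\ge\delta(V)$.*

We call such an execution *good*.

*Proof.* Given the user's randomness and history, the $F_k$ are independent and uniform among the invertible maps consistent with the answers. Thus, if $v$ is outside the span of the earlier queries with index $k$, then $F_kv$ is uniform outside the span of their answers. It falls in a given subspace of bounded dimension with probability $O(q^{-L})$.

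We track the execution in a free left $R$-module with generators $e_1,e_2,\dots$. We maintain subspaces $\mathcal V_k$ and
$$\mathcal Z=\operatorname{span}_{\mathbb F}(\text{generators used so far})\oplus\bigoplus_kx_k\mathcal V_k,\qquad\mathcal V_k\subseteq\mathcal Z .$$
The invariant is that $\operatorname{ev}$ maps $\mathcal Z$ bijectively onto the span of all vectors seen, and maps $\mathcal V_k$ onto the span of the queries with index $k$.

Initially $\operatorname{ev}(e_\nu)=W_\nu$ for $\nu\le M$, and these vectors are independent with probability $1-o(1)$. Whenever the user produces a vector outside $\operatorname{ev}(\mathcal Z)$, assign it a new generator. When $\operatorname{ev}(p)$ is queried with index $k$, where $p\in\mathcal Z\setminus\mathcal V_k$, add $p$ to $\mathcal V_k$. The answer is outside the previous $\operatorname{ev}(\mathcal Z)$ except with probability $O(q^{-L})$, so the invariant is preserved. This proves (a).

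Treat the final outputs as vectors produced by the user, and let $\mathcal Z^*,\mathcal V_k^*$ be the spaces at that point. For the analysis only, continue by querying $w(F)W_\nu$ with every index, for all words $w$ shorter than $\deg h$, in order of length. The number of steps does not depend on $L$. Afterwards $\mathcal Z$ contains all tuples of degree at most $\deg h$, which proves (b).

If the outputs are correct, injectivity on the final $\mathcal Z$ gives $he_\nu\in\mathcal Z^*$. Since $\partial_k\mathcal Z^*=\mathcal V_k^*\subseteq\mathcal Z^*$, repeated application of the $\partial_k$ proves (c).

For (d), condition on the user's complete history, without the additional queries. Suppose that $A$ violates (d). Put $a=|A|-|V|$ and $b=\dim\langle A\rangle-\dim\langle V\rangle$, so that $b<a\le2D$.

There are at most $q^{bL}$ candidates for the space $\langle A\rangle\supseteq\langle V\rangle$. Each has dimension at most $4D$, so it contains a bounded number of candidates for $A$. For a fixed candidate, $a$ new multiplications must all land in that space, which has probability $O(q^{-aL})$. A union bound gives $O(q^{-L})$. ∎

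In a good execution, every $A\subseteq V$ satisfies
$$\delta(A)=\dim\Big(\langle A\rangle\Big/\sum_kF_kA_k\Big)\ge0 .$$
By (6), $\delta$ is therefore subadditive on subsystems of $V$.

**Definition 6.** Among the systems $A\supseteq V^S$ with $|A|\le D$, minimize $\delta(A)$, then minimize $|A|$, and break ties by a fixed rule. The result is the *closure* $U^S$.

The closure is a function of $\omega_S$, so its distribution does not depend on the request.

**Lemma 3.** *In a good execution, $U^S\subseteq V$, and $\delta(U^S\cap A)\le\delta(A)$ for every $A\subseteq V$.*

*Proof.* By Lemma 2(d), $\delta(U^S+V)\ge\delta(V)$. So (6) gives $\delta(U^S\cap V)\le\delta(U^S)$. As $U^S\cap V$ contains $V^S$, minimality gives $U^S\subseteq V$.

If $A\subseteq V$, then $U^S+A$ is a candidate in Definition 6. Hence $\delta(U^S+A)\ge\delta(U^S)$, and (6) gives the second claim. ∎

In a good execution, choose linear maps $\hat\partial_k$ on $\mathbb F^L$ such that
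$$\hat\partial_k\Big(\sum_jF_jv_j\Big)=v_k\qquad\text{whenever all }v_j\in V_j .$$
This is possible by Lemma 2(a). For $\Theta\in\mathcal D$, let $\hat\Theta$ be the corresponding polynomial in these maps. The next lemma says that a system with small $\delta$ is almost invariant under them.

**Lemma 4.** *Fix $\sigma\ge1$ and a good execution. For every $A\subseteq V$ there are subspaces $A_k^\circ\subseteq A_k$, of codimension at most $\sigma K^\sigma\delta(A)$, such that the following hold for all $\Theta$ of degree at most $\sigma$.*

*(a) If $\Theta\in\partial_{k'}\mathcal D$, then $\hat\Theta A_k^\circ\subseteq A_{k'}$.*

*(b) Consider any good execution with the same $F$, with request $h'$ and evaluation map $\operatorname{ev}'$. Suppose that $A_j\subseteq\operatorname{ev}'(P_j(h')^M)$ for all $j$. If $f\in P_k(h')^M$ and $\operatorname{ev}'(f)\in A_k^\circ$, then $\hat\Theta\operatorname{ev}'(f)=\operatorname{ev}'(\Theta f)$.*

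*Proof.* Let $X_0=\langle A\rangle$ and $X_{s+1}=\sum_jF_j(A_j\cap X_s)$. If $c_s$ is the codimension of $X_s$ in $\langle A\rangle$, then $c_0=0$ and $c_{s+1}\le\delta(A)+Kc_s$. Take $A_k^\circ=A_k\cap X_\sigma$. Part (a) follows from $\hat\partial_jX_{s+1}\subseteq A_j\cap X_s$.

For (b), suppose that $\operatorname{ev}'(f)\in X_{s+1}$. Write it as $\sum_jF_j\operatorname{ev}'(f^{(j)})$, with $f^{(j)}\in P_j(h')^M$ and $\operatorname{ev}'(f^{(j)})\in A_j\cap X_s$. Injectivity of $\operatorname{ev}'$ gives $f=\sum_jx_jf^{(j)}$, so $f^{(j)}=\partial_jf$. Thus $\hat\partial_j\operatorname{ev}'(f)=\operatorname{ev}'(\partial_jf)$, and we can iterate. ∎

### 7.2 Separation of Types

A nonconstant $z\in R$ is *non-composite* if it is not a polynomial of degree at least two in another element of $R$. Every nonconstant element is a polynomial in a non-composite $z$ with $z(0)=0$. We use the following results, all valid in every characteristic.

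- **Free Bertini theorem** [16, Theorem A]. If $z$ is non-composite, then for all but finitely many $\lambda\in\overline{\mathbb F}$, the polynomial $z-\lambda$ is not a product of two nonconstant polynomials over $\overline{\mathbb F}$.
- **Rowen's theorem** [17]. In a prime algebra satisfying a polynomial identity, every nonzero ideal contains a nonzero central element.
- **Amitsur–Levitzki theorem** [19]. The algebra of $p\times p$ matrices over a field satisfies the standard multilinear identity of degree $2d$ exactly when $d\ge p$.

**Lemma 5.** *Let $z$ be non-composite with $z(0)=0$, and let $P=\sum_kP_k(z)$. The algebra $\mathcal D/\mathfrak p(z)$ is isomorphic to a subalgebra $\mathcal A\subseteq\operatorname{End}(P)\otimes\mathbb F[t]$ with the following properties.*

*(a) $\mathcal A$ spans $\operatorname{End}(P)\otimes\mathbb F(t)$ over $\mathbb F(t)$.*

*(b) Every nonzero ideal of $\mathcal A$ contains a scalar matrix $\pi(t)I$ with $\pi$ nonconstant.*

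*(c) The image of $\partial_k$ in $\mathcal A$ has rank $r_k(z)$ over $\mathbb F(t)$.*

*Moreover, only finitely many such $z$ have a given type.*

*Proof.* The elements of $P$ have degree less than $\deg z$. Applying $\partial_w$ for the nonempty prefixes $w$ of a longest word of $z$ shows that $P$ contains elements of every such degree. Hence $1\in P$ and $\dim P\ge\deg z$.

By Lemma 1(c) and degrees, $E(z)=P\otimes\mathbb F[z]$. Let $t$ act on $\mathbb F[z]$ by $z^j\mapsto z^{j-1}$ and $1\mapsto0$. This action of $\mathbb F[t]$ is faithful. By (5), $\partial_k$ acts on $E(z)$ as the matrix
$$p\longmapsto\partial_kp+t\,p(0)\,\partial_kz\qquad(p\in P).\tag{7}$$
Let $\mathcal A$ be the algebra generated by these matrices. Over $\mathbb F(t)$, the range of (7) contains $\partial_kz$, as we see by taking $p=1$. It is therefore spanned by $\partial_kz$ and $\partial_kP$, which together span $P_k(z)$. This proves (c).

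(a) Choose $\lambda\ne0$ so that $f=1-z/\lambda$ is irreducible over $\overline{\mathbb F}$. At $t=1/\lambda$, the map (7) becomes $p\mapsto\partial_k(p-p(0)f)$. Let $B\ne0$ be a subspace of $P\otimes\overline{\mathbb F}$ invariant under all these maps. Then
$$B\subseteq Z:=\overline{\mathbb F}f\oplus\bigoplus_kx_kB .$$

Take a nonzero $c\in B$ of least degree. It is not in $\bigoplus_kx_kB$, so $Z=\overline{\mathbb F}c\oplus\bigoplus_kx_kB$. If an element of $Z$ is written as $\mu c+\sum x_kb_k$, every nonzero $b_k$ has smaller degree than that element. By induction on degree, $c$ is a right factor of every element of $Z$, including $f$.

Since $\deg c<\deg f$, irreducibility forces $c$ to be constant. Therefore $\partial_kZ=B\subseteq Z$ for all $k$. It follows that $B$ contains $\partial_wf$ for every nonempty $w$, so $B=P\otimes\overline{\mathbb F}$.

By Burnside's theorem, the specialized matrices generate the full matrix algebra. Matrices that are linearly independent after specialization are independent over $\mathbb F(t)$. This proves (a).

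(b) By (a), $\mathcal A$ is prime and its center consists of scalar matrices. It satisfies a standard identity, so Rowen's theorem gives a nonzero scalar in each nonzero ideal. The ideal generated by the $\partial_k$ consists of operators that lower degree, so the scalar in that ideal is nonconstant. Multiplying by it proves (b).

Finally, by (a), $\mathcal A$ satisfies the same standard identities as the full matrix algebra. The type therefore determines $\dim P$, which bounds $\deg z$. As $\mathbb F$ is finite, only finitely many $z$ remain. ∎

**Lemma 6.** *Let $z_1,\dots,z_m$ be non-composite, with zero constant terms and distinct types. Suppose that $a\,r_k(z_i)=b\,r_{k'}(z_i)>0$ for positive integers $a,b$. Then there is a $b\times a$ matrix $\Theta$, with entries in $\partial_{k'}\mathcal D$, that has a finite-dimensional kernel on $E_k(z_i)^a$ and whose entries annihilate $E(z_j)$ for all $j\ne i$.*

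*Proof.* Write $\mathfrak p_j$ and $\mathcal A_j$ for the type and the algebra of $z_j$. We first show that $\mathfrak p_j\not\subseteq\mathfrak p_i$ for $j\ne i$.

Otherwise, by Lemma 5(b), $\mathcal A_i$ is a quotient of $\mathcal A_j/\pi\mathcal A_j$ for a nonconstant scalar $\pi\in\mathcal A_j$. The algebra $\mathcal A_j$ is an $\mathbb F[\pi]$-submodule of a matrix algebra over $\mathbb F[t]$, so it is a finitely generated $\mathbb F[\pi]$-module. Hence $\mathcal A_j/\pi\mathcal A_j$ is finite. But $\mathcal A_i$ contains a nonconstant scalar and is infinite, a contradiction.

Each $\mathfrak p_j$ with $j\ne i$ therefore contains an operator whose image in $\mathcal A_i$ is a nonzero scalar. Let $\Omega$ be the product of these operators.

By Lemma 5(c), there is a $b\times a$ matrix $\Xi$ over the full matrix algebra such that $\partial_{k'}\Xi$ is injective on $(P_k(z_i)\otimes\mathbb F(t))^a$. Expand its entries in a basis chosen from $\mathcal A_i$. Injectivity is guaranteed by a minor, which is a nonzero polynomial in the coefficients of this expansion. The center of $\mathcal A_i$ is infinite, so the coefficients can be chosen in it. The entries of $\Xi$ then lie in $\mathcal A_i$.

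Lift $\Xi$ to $\mathcal D$ and take $\Theta=\partial_{k'}\Xi\,\Omega$. Its kernel on $E_k(z_i)^a$ is annihilated by a nonzero minor in $\mathbb F[t]$. Every nonzero polynomial in $t$ has a finite-dimensional kernel on $\mathbb F[z_i]$, which completes the proof. ∎

### 7.3 Proof of the Main Bound

**Proposition 2.** *Let $z_1,\dots,z_m$ be nonconstant polynomials of distinct types. There is a constant $\kappa$, depending only on these polynomials and on $K,N,T$, with the following property. Suppose that, for each $i$, the class $\mathcal H$ contains $h_i=f_iy_i$, where $f_i\ne0$ and $y_i\in\mathbb F[z_i]$ is nonconstant. Put $r_{ik}=r_k(y_i)$. Then, for every achievable $(M,D)$ and all large $L$, there is $\phi\in[0,1]^m$ such that*
$$\mathbb E D_k\ge M\big(\Phi_k(\phi)-\kappa\big)\qquad\text{for all }k .$$

*Proof.* We may take the $z_i$ non-composite with zero constant terms. In this proof, the constants in $O(M)$ depend only on the $z_i$ and on $K,N,T$. In particular, they do not depend on the degrees of the $y_i$ or on $D$.

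We use finitely many operators from Lemma 6. Fix $\sigma$ at least as large as their degrees, and use this $\sigma$ in Lemma 4.

For an execution with request $h_i$, define
$$Y_k=\operatorname{ev}(P_k(y_i)^M),\qquad I^S=U^S\cap Y .$$
If the execution is good, Lemmas 1(b) and 2 give $Y\subseteq V$ and $\dim Y_k=r_{ik}M$. Also $\delta(Y)\le M$, because $\langle Y\rangle\subseteq\operatorname{span}(W_1,\dots,W_M)+\sum_kF_kY_k$. Lemma 3 then gives $\delta(I^S)\le M$.

With $S$ a uniformly random coalition, put
$$c_{ik}=\mathbb E\dim I_k^S\ \text{ under request }h_i,\qquad u_k=\mathbb E\dim U_k^S .$$
By privacy, $u_k$ does not depend on the request. All dimensions are bounded independently of $L$. Executions that are not good therefore contribute $o(1)$ to expectations, which we absorb into $O(M)$.

**Step 1: the user pays for the closure.** In a good execution, $V_k\supseteq U_k^S+Y_k$. Hence, for every $i$,
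$$\mathbb E D_k\ge u_k+r_{ik}M-c_{ik}-O(M).\tag{8}$$

**Step 2: the visible fraction is the same for all indices.** Suppose that $a=r_{k'}(z_i)$ and $b=r_k(z_i)$ are positive, and take $\Theta$ from Lemma 6. By Lemma 4, $\hat\Theta$ maps $((I^S)_k^\circ)^a$ into $(I^S_{k'})^b$ with a kernel of dimension $O(M)$. So $a\,c_{ik}\le b\,c_{ik'}+O(M)$.

The same holds with $k$ and $k'$ exchanged. The profile of $y_i$ is proportional to that of $z_i$, and $c_{ik}=0$ when $r_k(z_i)=0$. There are therefore numbers $\gamma_i\ge0$ with
$$c_{ik}=\gamma_i\,r_{ik}M+O(M)\qquad\text{for all }k.\tag{9}$$

**Step 3: the closure contains decoys and masks.** We prove that, for all $i$ and $k$,
$$u_k\ge\sum_{j=1}^mc_{jk}+\frac{(\tau r_{ik}M-c_{ik})^+}{1-\tau}-O(M).\tag{10}$$

Draw a *main* execution with request $h_i$. For each coalition $S$ and each $j\ne i$, draw an auxiliary execution with request $h_j$, conditioned on having the same view $\omega_S$ as the main one. By privacy, each auxiliary execution has its usual marginal distribution. Thus all these executions are good with probability $1-o(1)$, and we work on that event.

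The symbols $V$, $Y$ and $\hat\Theta$ refer to the main execution. Let $I^{S,j}$ be the system $I^S$ of the auxiliary execution for $(S,j)$, and let $I^{S,i}$ be that of the main one. Executions with the same view $\omega_S$ have the same $F$ and the same $U^S$. So, for all $j$,
$$I^{S,j}\subseteq U^S\subseteq V,\qquad\delta(I^{S,j})\le M .$$
Define
$$B=\sum_S\sum_{j\ne i}I^{S,j},\qquad G=Y+B,\qquad J^S=U^S\cap G,\qquad\mu_S=\dim(U_k^S/J_k^S).$$
Subadditivity and Lemma 3 give $\delta(J^S)\le\delta(G)=O(M)$.

Let $\Theta_j$ be the operator of Lemma 6 for $z_j$, with $k'=k$ and $a=b=1$. If $r_k(z_j)=0$, take $\Theta_j=0$. By Lemma 4(b), $\hat\Theta_j$ has a kernel of dimension $O(M)$ on $I_k^{S,j}$. It has rank $O(M)$ on each $I_k^{S',j'}$ with $j'\ne j$.

Consequently $I_k^{S,j}$ meets $\sum_{j'\ne j}I_k^{S,j'}$ in dimension $O(M)$. All these spaces lie in $J_k^S$, so
$$\dim U_k^S\ge\mu_S+\sum_j\dim I_k^{S,j}-O(M).\tag{11}$$

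It remains to bound $\mu_S$ from below. By Lemma 4, there are subspaces $Y'\subseteq Y_k$ and $B'\subseteq B_k$, both of codimension $O(M)$, such that $\hat\Theta_i$ maps $Y'$ injectively into $Y_k$ and annihilates $B'$. In particular, $\dim(Y_k\cap B_k)=O(M)$. For every $S$, this gives
$$\dim(V_k/B_k)=\dim(V_k/G_k)+\dim(G_k/B_k)\ge\mu_S+r_{ik}M-O(M).\tag{12}$$

Next, the space $J'=(J^S)_k^\circ\cap(Y'+B')$ has codimension $O(M)$ in $J_k^S$. Its image under $\hat\Theta_i$ lies in $J_k^S$ by Lemma 4(a), and lies in $Y_k$ by the choice of $Y'$ and $B'$. So the image lies in $I_k^{S,i}$. The kernel of $\hat\Theta_i$ on $J'$ lies in $B'$. Hence $J_k^S$ has dimension at most $\dim I_k^{S,i}+O(M)$ modulo $B_k$, and
$$\dim\big((U_k^S+B_k)/B_k\big)\le\mu_S+\dim I_k^{S,i}+O(M).\tag{13}$$

Choose a basis of $V_k/B_k$ among the images of the queries with index $k$. The space $B_k$ does not depend on $S$, and each query is received by a fraction $\tau$ of the coalitions. The average over $S$ of the left side of (13) is therefore at least $\tau\dim(V_k/B_k)$.

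Let $\bar\mu$ be the expectation of the average of $\mu_S$. Combining the last bound with (12) and (13) gives
$$\bar\mu+c_{ik}\ge\tau(\bar\mu+r_{ik}M)-O(M).$$
Together with $\bar\mu\ge0$ and (11), this proves (10).

**Step 4: combining the bounds.** Use (8) for an index $i$ and (10) for an index $i'$, and substitute (9). We obtain
$$\frac{\mathbb E D_k}{M}\ge r_{ik}+\sum_{j\ne i}\gamma_jr_{jk}+\frac{(\tau-\gamma_{i'})^+}{1-\tau}\,r_{i'k}-\kappa .$$
Put $\phi_j=\min(1,\gamma_j/\tau)$. Then $\gamma_j\ge\tau\phi_j$ and $(\tau-\gamma_j)^+=\tau(1-\phi_j)$. Maximizing over $i$ and $i'$ gives the claim. ∎

### 7.4 Proofs of the Theorems

**Theorem 1.** By Lemma 2, $\mathbb E D_k\ge Mr_k(h)-o(1)$ for each $h$. The left side does not depend on $h$. Maximizing over $h$ and summing over $k$ gives $D\ge M\,r(\mathcal H)$.

Now suppose that the inputs are independent of each $\omega_S$. Take $f\in P_k(h)^M$ with $f_\nu\ne0$. Then
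$$\mathbb P\big(\operatorname{ev}(f)\in V_k^S\mid\omega_S\big)\le q^{\,D-\operatorname{rank}f_\nu(F)} .$$
Lemma 2(b) holds for any fixed number of inputs, so $\operatorname{rank}f_\nu(F)\to\infty$ in probability. There are finitely many $f$. Hence, with probability $1-o(1)$, the space $V_k^S$ meets $\operatorname{ev}(P_k(h)^M)$ only in zero, and so $D_k-D_k^S\ge Mr_k(h)$.

Averaging over $S$ gives $(1-\tau)\,\mathbb E D_k\ge Mr_k(h)-o(1)$. Maximize over $h$ and sum over $k$ as before. ∎

**Theorem 3.** For each type, choose a member $g_i$ with profile $(r_{ik})_k$, as in Section 6.3. Apply Proposition 2 with $z_i=g_i$ and $h_i=y_i=g_i^\ell$, and sum over $k$. Since $r_k(g_i^\ell)=\ell r_{ik}$, this gives the lower bound in (2). ∎

**Theorem 2.** The commutative case and the bound $C\ge1-\tau$ are already proved. Suppose that $\mathcal G$ does not commute. Fix $k$, and let $g\in\mathcal G$ maximize $r_k$. By Bergman's theorem the centralizer of $g$ is commutative, so some $g'\in\mathcal G$ does not commute with $g$.

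The polynomials $w_i=g^ig'$, for $i\ge1$, pairwise do not commute. Indeed, if $w_iw_j=w_jw_i$ with $i<j$, cancellation gives $g'g^{j-i}=g^{j-i}g'$. Then $g$ and $g'$ both lie in the commutative centralizer of $g^{j-i}$, a contradiction.

Thus no two of the $w_i$ are polynomials in the same non-composite element. By the last statement of Lemma 5, they have infinitely many types.

Fix $\eta>0$ and an integer $m\ge1+1/(1-\tau)$. Choose $m$ indices $i\ge1/\eta$ for which the $w_i$ have distinct types. For each of them and for large $\ell$, put
$$e_i=\Big\lfloor\frac{\ell}{i+1}\Big\rfloor,\qquad y_i=w_i^{e_i},\qquad h_i=g^{\ell-(i+1)e_i}\,y_i\in\mathcal G^\ell .$$
By Lemma 1(b), $r_k(y_i)\ge i\,e_i\,r_k(g)\ge(1-\eta)\ell\,r_k(g)-O(1)$. Proposition 2, with $z_i=w_i$, and (4) now give, for all large $L$,
$$\frac{\mathbb E D_k}{M}\ge\frac{(1-\eta)\,\ell\,r_k(g)}{1-\tau}-O(1).$$
The constant does not depend on $\ell$ or on the scheme.

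This argument applies to the same scheme for each $k$. Summing over $k$ yields
$$\Delta(\mathcal G^\ell)\ge\frac{(1-\eta)\,\ell\,r(\mathcal G)}{1-\tau}-O(1).$$
Let $\ell\to\infty$ and then $\eta\to0$.

If all members of $\mathcal G$ have the same profile, then $r_k(y_i)=(i+1)e_i\,r_k(g)=\ell\,r_k(g)-O(1)$. The factor $1-\eta$ is then unnecessary, which gives the error term $O(1/\ell)$. ∎

## 8 Conclusion and Discussion

For linear basic functions, we determined the limiting capacity of private computation of long compositions, for every finite library and every collusion threshold $1\le T<N$. The only possible limits are $1$ and $1-T/N$, and commutativity decides between them. For iteration of a secret composition from a fixed list, we determined the cost up to an additive constant. A combination of masks and decoy computations attains it.

Several questions are not answered here.

- The additive constant in Proposition 2 matters at small depth. Our theorems therefore do not give the exact capacity for a single pass through the basic functions, which is the case studied in [1].
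- Theorem 3 excludes libraries with two members of the same type that neither commute nor are both compositions. The change of variables that would let them share an iteration can be singular for some $F$, and our privacy proof then fails.
- The schemes use many inputs to fill the pipeline, and rely on linearity and correct answers. Small $M$, nonlinear basic functions and adversarial servers need further work.
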